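# Lipschitz-Based Robustness Certification at Low Precision: Random Biases Make Rounded Networks Lipschitz

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz certificate is cheap to check, but it describes a network that computes with real numbers. The existing way to transfer it to a rounded execution subtracts a worst-case bound on the rounding errors, and is vacuous at low precision. We show that worst-case accounting cannot be repaired. Even with exact accumulators the worst case is attained, and at any fixed precision there are simple tasks that it cannot certify on a network of any size.

We remove this obstacle by changing only the biases, once, at random. The deployed network stays deterministic and runs the same kernels. Take $L$ layers of spectral norm at most one, exact accumulators, activations on a grid of step $q$, and $d$-dimensional inputs on a grid of step $\Delta$. We prove that with high probability the rounded network is itself Lipschitz at any given input, and that rounding adds only $O((q/\Delta)\sqrt{L\log d})$ to its constant. The bound holds against an adversary who knows the biases. It does not depend on the width $n$, whereas the worst-case charge is of order $qL\sqrt n$. A second form covers all pairs of inputs at once. For floating-point and other unequally spaced formats, Gaussian bias noise gives a bound that grows with width only as $\sqrt{\log n}$.

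It follows that one-bit activations suffice to certify every task whose classes are more than $2\varepsilon$ apart. For equally spaced formats our all-pairs bound is optimal up to a constant, over all choices of biases. Under the learning-with-errors assumption, no efficient verifier can match it with zero probability of error.

## 1 Introduction

A classifier is robust at an input $x$ if no perturbation of norm at most $\varepsilon$ changes its prediction. Lipschitz-based certification [2, 3] proves this by comparing the margin at $x$ with $\varepsilon$ times a Lipschitz constant. It needs one forward pass, has a verified implementation [4], and scales to billion-parameter models [5].

The proof concerns real arithmetic, and rounding can falsify its conclusion. Murray [1] exhibited false certificates and repaired the check by subtracting a bound on the distance between the rounded network and the real one. At float32 the repair costs little on most of his models. At float16 it certifies nothing. He leaves open the certification of accelerators, which store activations in a narrow format and accumulate in a wide one. Large networks are ordinarily run in this way.

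We begin by showing that wide accumulation does not solve the problem (Section 2). Rounding the stored activations alone can move the margin by order $qL\sqrt n$ between adjacent inputs. A check that charges this amount needs a precision that grows with the ratio of the input range to $\varepsilon$, whatever the network.

Our method adds a small random vector to the bias of each hidden layer and cancels it in the bias of the next (Section 3). This is subtractive dithering [6, 7], with the dither frozen into the model. Dithering does not bring the rounded network close to the real one. We therefore compare the rounded network with its own *mean* over the dither. We prove that this mean is Lipschitz, with the same or nearly the same constant as the real network. We also prove that the execution concentrates around it strongly enough to allow a union bound over every input an adversary could submit (Section 4). For equally spaced formats the argument starts from the classical fact that dithered errors are independent of the signal. That fact is false in floating point, and we give a different argument that works for every format.

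The resulting check (Section 5) uses only the spectral norms and the observed margin. If the ball around $x$ contains $e^H$ inputs, the charge falls from order $qL\sqrt n$ to order $q\sqrt{LH}$ on equally spaced formats. At a fixed number of bits, $q$ shrinks as the activations are spread over more neurons, so rounding becomes cheaper as the network widens. Together with Goujon's universality theorem [8], this makes the method complete at one bit per activation (Section 6). Section 7 proves the lower bounds.

**Scope.** Our certificates can fail, with a probability $\delta$ over the one-off draw that enters the check only logarithmically. Errors made inside an inexact accumulator are still charged at their worst case, so we do not improve on [1] when accumulation is as coarse as storage. We report no experiments, and the proofs are not mechanised.

## 2 Background and Motivation

### 2.1 Networks and Margins

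We write $\|\cdot\|$ for the Euclidean and spectral norms. A network has hidden layers $\ell=1,\dots,L-1$, of widths $n_\ell$, and an output layer with $C$ classes. Put $N=\sum_{\ell<L}n_\ell$. In real arithmetic,
$$z_0=x,\qquad z_\ell=\operatorname{clip}_\ell(W_\ell z_{\ell-1}+b_\ell),$$
and the logits are $W_Lz_{L-1}+b_L$. Here $\operatorname{clip}_\ell$ projects each coordinate onto $[0,A_\ell]$, so it is a ReLU capped at $A_\ell$. Inputs come from a finite set $\mathcal X\subset\mathbb R^d$, such as all 8-bit images or all float32 vectors.

For an ordered pair of classes $i\ne j$, the *margin* $m(x)$ is logit $i$ minus logit $j$. We suppress the pair in our notation. Define
$$K_{L-1}=\|W_{L,i}-W_{L,j}\|,\qquad K_{\ell-1}=\|W_\ell\|\,K_\ell .$$
The margin is a $K_\ell$-Lipschitz function of $z_\ell$. The classical check certifies class $i$ at $x$ if $m(x)>K_0\varepsilon$ for every $j\neq i$.

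### 2.2 Rounded Execution

A *format* for layer $\ell$ is a finite set $\mathbb F_\ell$ with least element $0$ and greatest element $A_\ell>0$. Its *gaps* are the closed intervals between consecutive elements, and $q_\ell$ is the length of the longest. The map $R_\ell$ rounds to the nearest element, with a fixed rule for ties. It is nondecreasing, and it performs the activation as well as the rounding.

Integer formats are equally spaced. So are the nonnegative IEEE numbers up to twice the smallest normal number, a range into which activations can be scaled. Floating-point formats are otherwise not equally spaced.

A *kernel* consists of one deterministic measurable function $\operatorname{acc}_{\ell,k}$ per neuron, satisfying
$$|\operatorname{acc}_{\ell,k}(z,\beta)-(W_{\ell,k}\cdot z+\beta)|\le\eta_\ell$$
for every possible layer input $z$ and every bias $\beta$. With stored biases $\tilde b_\ell$, the execution is
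$$\hat z_0=x,\qquad \hat z_{\ell,k}=R_\ell\big(\operatorname{acc}_{\ell,k}(\hat z_{\ell-1},\tilde b_{\ell,k})\big).$$
The logits are the accumulator values of layer $L$, and $\hat m$ is their margin. An input $x$ is *robust* if this execution gives the same class throughout $B(x,\varepsilon)=\{x'\in\mathcal X:\|x-x'\|\le\varepsilon\}$.

For floating-point accumulation in any fixed order, standard bounds [1, 10] supply $\eta_\ell$ for biases in a bounded range. Outside that range we define the kernel to be exact, and refuse any model that uses such a bias.

The kernel is *exact* if all $\eta_\ell=0$, and this case occurs on real hardware. Suppose all products $W_{\ell,k,j}z_j$ and all gap midpoints are multiples of $h$. A bias $\beta\notin h\mathbb Z$ can then be replaced by $h(\lfloor\beta/h\rfloor+\frac12)$ without changing any rounding. Hence an integer kernel [9] that rescales by a shift realises the exact model, even for real biases. So does a floating-point accumulator wide enough to hold the partial sums, in any summation order.

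### 2.3 The Limits of Worst-Case Accounting

Take an exact kernel and $\tilde b=b$. Since $|R_\ell-\operatorname{clip}_\ell|\le q_\ell/2$, rounding one layer at a time gives
$$|\hat m(x)-m(x)|\le\tfrac12E_{\rm wc},\qquad E_{\rm wc}=\sum_{\ell=1}^{L-1}K_\ell\,q_\ell\sqrt{n_\ell}.$$
The analogue of Murray's check is $\hat m(x)>K_0\varepsilon+E_{\rm wc}$. Measuring the error at the centre, as his hybrid modes do, improves this to
$$m(x)>K_0\varepsilon+\tfrac12E_{\rm wc}.\tag{1}$$

**Proposition 2.1 (The worst case is attained).** *For every width $n$, every $L\ge2$ and every $c<1$, some network with $\mathcal X=\{0,1\}$ and an exact kernel has $\hat m(1)-\hat m(0)>K_0+cE_{\rm wc}$.*

*Proof.* Use the format $\{0,\dots,L-1\}$ and let $0<\gamma<1/L$. Each first-layer neuron rounds $\gamma x+(1-\gamma)/2$, and so outputs $x$. Each later hidden neuron reads one predecessor $z$ and rounds $(1+\gamma)z+(1-\gamma)/2$. This sends $0$ to $0$ and $z\ge1$ to $z+1$. Let the margin be $n^{-1/2}$ times the sum of the last hidden layer. Then $\hat m(1)-\hat m(0)=(L-1)\sqrt n$. As $\gamma\to0$, we have $K_0\to0$ and $E_{\rm wc}\to(L-1)\sqrt n$. ∎

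Murray observes empirically that the cost of rounding is governed by the ratio of the input norm to $\varepsilon$. For check (1), no choice of network avoids such a dependence.

**Proposition 2.2 (Precision barrier).** *Let $x_0,\dots,x_T$ lie in order on a line at spacing $4\varepsilon$, with two alternating labels. If (1) certifies every $x_t$ with its label, then $A_1/q_1>2T$.*

For $p$-bit integers or $p$-bit significands, $A_1/q_1\le2^p$. So the check needs $p>\log_2(2T)$ at every width and depth.

*Proof.* Let $u_t=z_1(x_{t+1})-z_1(x_t)$. The margins alternate in sign, so (1) gives $\|u_t\|>2\varepsilon\|W_1\|+q_1\sqrt{n_1}$. Hence $\|u_t\|^2>8\varepsilon\|W_1\|q_1\sqrt{n_1}$.

Let $w$ be the image under $W_1$ of the line's unit direction. Then $|u_{t,k}|\le4\varepsilon|w_k|$. Each neuron is monotone along the line, so $\sum_t|u_{t,k}|\le A_1$. Therefore
$$\sum_t\|u_t\|^2\le4\varepsilon A_1\sum_k|w_k|\le4\varepsilon A_1\sqrt{n_1}\,\|W_1\|.$$
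Comparing the two bounds proves the claim. ∎

## 3 Dithered Execution

Fix the weights, the biases and $\delta\in(0,1)$. Draw vectors $\theta_\ell\in\mathbb R^{n_\ell}$ for the hidden layers, with all coordinates independent. Put $\theta_0=\theta_L=0$, and deploy the network with the biases
$$\tilde b_\ell=b_\ell+\theta_\ell-W_\ell\theta_{\ell-1}.\tag{2}$$
The stored biases may be published. Murray's attack on real-arithmetic certifiers also adds a bias and cancels it one layer later, using a huge constant where we use a small random vector.

We use two modes, each with constants $\rho_\ell$ and $s_\ell$.

* **Uniform mode.** The formats are equally spaced, and the coordinates of $\theta_\ell$ are uniform on $(-q_\ell/2,q_\ell/2)$. Set $\rho_\ell=1$ and $s_\ell=q_\ell/\pi$.
* **Gaussian mode.** The formats are arbitrary, and $\eta_\ell\le q_\ell$ for $\ell<L$. The coordinates of $\theta_\ell$ are $\mathcal N(0,\sigma_\ell^2)$, where $\sigma_\ell\ge(\kappa+2)q_\ell$ and $\kappa=\sqrt{2\ln(2N/\delta)}$. Set $\rho_\ell=\exp(q_\ell^2/(8\sigma_\ell^2))$ and $s_\ell=3\sigma_\ell$.

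The certificate uses the quantities
$$\Lambda_{L-1}=K_{L-1},\qquad \Lambda_{\ell-1}=\rho_\ell\|W_\ell\|\Lambda_\ell,$$
$$S^2=\sum_{\ell=1}^{L-1}\Lambda_\ell^2s_\ell^2,\qquad E_{\rm acc}=2\sum_{\ell=1}^{L-1}\Lambda_\ell\eta_\ell\sqrt{n_\ell}.$$
In Uniform mode $\Lambda_\ell=K_\ell$, and $S$ involves no width. In Gaussian mode, the choice $\sigma_\ell=q_\ell\max(\kappa+2,\sqrt{L/\gamma})$ gives $\Lambda_\ell\le e^{\gamma/8}K_\ell$ for any $\gamma>0$.

**Decoded activations.** For the analysis, put $y_\ell=\hat z_\ell-\theta_\ell$ and $a_\ell=W_\ell y_{\ell-1}+b_\ell$. By (2),
$$W_\ell\hat z_{\ell-1}+\tilde b_\ell=a_\ell+\theta_\ell.$$
Fix $x$ and condition on $\theta_1,\dots,\theta_{\ell-1}$. Then $a_\ell$ is constant, and $y_{\ell,k}$ is a function of $\theta_{\ell,k}$ alone. The coordinates of $y_\ell$ are thus conditionally independent. Dropping indices, each satisfies
$$R(a-\eta+\theta)-\theta\;\le\;y\;\le\;R(a+\eta+\theta)-\theta.\tag{3}$$

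**The mean margin.** For a Lipschitz function $V$ on $\mathbb R^{n_\ell}$, let
$$P_\ell V(a)=\mathbb E\,V\big(R_\ell(a+\theta_\ell)-\theta_\ell\big).$$
Let $V_{L-1}(y)$ be the margin of the logits $W_Ly+b_L$, and define
$$V_{\ell-1}(y)=P_\ell V_\ell(W_\ell y+b_\ell),\qquad \bar m=V_0.$$
For an exact kernel, $\bar m(x)=\mathbb E\,\hat m(x)$.

## 4 Bounding Deviation from the Mean Execution

We use three standard facts [11, Ch. 5; 12, Chs. 2 and 5]. In the first two, $V$ is $\lambda$-Lipschitz on a Euclidean space of any dimension.

* **(F1)** If $\xi$ is uniform on a cube of side $q$, then $\mathbb Ee^{V(\xi)-\mathbb EV(\xi)}\le e^{\lambda^2q^2/(2\pi^2)}$. This follows from the sharp logarithmic Sobolev inequality on an interval, by tensorisation and Herbst's argument.
* **(F2)** If $\xi$ is standard Gaussian, then $\mathbb Ee^{V(\xi)-\mathbb EV(\xi)}\le e^{\lambda^2/2}$.
* **(F3)** If a finite union of intervals has standard Gaussian measure $g$, then the Gaussian density summed over its boundary points is at least $\Phi'(\Phi^{-1}(g))$. Here $\Phi$ is the standard normal distribution function. This is Gaussian isoperimetry on the line.

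Let $G_\ell$ be the event $\|\theta_\ell\|_\infty\le\kappa\sigma_\ell$ in Gaussian mode, and the sure event in Uniform mode. Each coordinate violates it with probability at most $e^{-\kappa^2/2}=\delta/(2N)$. So $G=\bigcap_\ell G_\ell$ fails with probability at most $\delta/2$.

**Lemma 4.1 (One layer).** *In either mode, let $V$ be $\lambda$-Lipschitz. Then:*

1. *$P_\ell V$ is $\rho_\ell\lambda$-Lipschitz.*
2. *For every fixed input,*
$$\mathbb E\Big[\mathbf 1_{G_\ell}\,e^{V(y_\ell)-P_\ell V(a_\ell)}\;\Big|\;\theta_1,\dots,\theta_{\ell-1}\Big]\le\exp\Big(\tfrac12\lambda^2s_\ell^2+2\lambda\eta_\ell\sqrt{n_\ell}+\frac{n_\ell}{2N}\Big).$$

We prove the lemma in the next two subsections, omitting the index $\ell$. Both use the following *coupling step*. Suppose $Y_-\le y\le Y_+$ pointwise, and the quantile functions of $Y_\pm$ lie within $e$ of the quantile function of $Y$. Then the quantile function of $y$ does too, so $y$ can be coupled with a copy of $Y$ to within $e$. For vectors with $n$ independent coordinates, this gives a coupling to within $e\sqrt n$.

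### 4.1 Equally Spaced Formats

For a scalar $a$, let $Y_a=R(a+\theta)-\theta$. If $a\in[0,A]$, then $a+\theta$ ranges over one full period of the sawtooth $R(t)-t$. So $Y_a-a$ is uniform on $(-q/2,q/2)$. If $a\notin[0,A]$, then $R(a+\theta)=\operatorname{clip}(a)$ and $Y_a=\operatorname{clip}(a)-\theta$. In both cases $Y_a$ is uniform on the interval of length $q$ centred at $\operatorname{clip}(a)$. Hence
$$PV(a)=\mathbb E\,V(\operatorname{clip}(a)+\xi),\qquad \xi\text{ uniform on }(-q/2,q/2)^n.\tag{4}$$
This proves part 1.

The quantile functions of $Y_{a\pm\eta}$ lie within $\eta$ of that of $Y_a$. By (3) and the coupling step, $y$ can be coupled with $\operatorname{clip}(a)+\xi$ to within $\eta\sqrt n$. Part 2 follows from (F1).

### 4.2 Arbitrary Formats

Now the law of the rounding error depends on $a$, because the gaps differ in length. Let $\phi$ be the $\mathcal N(0,\sigma^2)$ density. We write each gap as $[c-h,c+h]$, so that $h\le q/2$.

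**Proof of part 1.** By mollification we may assume that $V$ is continuously differentiable. First let $n=1$. Then $PV(a)$ is a sum over $f\in\mathbb F$ of integrals of $V(f-\theta)\phi(\theta)$, and $a$ appears only in their limits $c-a$. Differentiating the limits gives
$$(PV)'(a)=\sum_{\rm gaps}\phi(c-a)\big(V(a+h)-V(a-h)\big).$$
As $t$ crosses a gap, $R(t)-t$ covers $(-h,h)$ once, at unit speed. Therefore
$$V(a+h)-V(a-h)=\int_{c-h}^{c+h}V'(a+R(t)-t)\,dt.$$
Let $\omega=\phi(c-a)/\phi(\theta)$ when $a+\theta$ lies in the gap with midpoint $c$, and let $\omega=0$ when $a+\theta\notin[0,A]$. We have shown that
$$(PV)'(a)=\mathbb E\big[\omega\,V'(R(a+\theta)-\theta)\big].$$
The identity $\phi(u)^2/\phi(u+v)=e^{v^2/\sigma^2}\phi(u-v)$ gives
$$\mathbb E\,\omega^2=\sum_{\rm gaps}\int_{-h}^he^{v^2/\sigma^2}\phi(c-a-v)\,dv\le e^{q^2/(4\sigma^2)}=\rho^2.$$

For general $n$, apply this calculation to each coordinate with the others held fixed. It shows that $PV$ has continuous partial derivatives $\mathbb E[\omega_k\,\partial_kV(R(a+\theta)-\theta)]$. For a unit vector $u$, Cauchy–Schwarz and Jensen's inequality then give
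$$|u\cdot\nabla PV(a)|\le\lambda\,\mathbb E\Big(\sum_ku_k^2\omega_k^2\Big)^{1/2}\le\lambda\rho.\qquad∎$$

**Proof of part 2.** The first three steps concern one neuron, with scalar preactivation $a$.

*Step 1: refine the distant gaps.* Let $I=[a-\kappa\sigma-\eta,\,a+\kappa\sigma+\eta]$, and let $a'$ range over $[a-\eta,a+\eta]$. A gap that meets $I$ lies within $\kappa\sigma+3q$ of $a'$. For $t$ in such a gap,
$$\ln\frac{\phi(c-a')}{\phi(t-a')}\le\frac q2\cdot\frac{\kappa\sigma+3q}{\sigma^2}\le\frac12,$$
because $\sigma\ge(\kappa+2)q$. Thus
$$\phi(c-a')\le\tfrac53\,\phi(t-a').\tag{5}$$
Subdivide every other gap into finitely many pieces, short enough that (5) holds on each piece for all such $a'$. Let $R'$ round to this finer format, breaking ties as $R$ does on the retained gaps. Then $R'=R$ on $I$, and $|R'-R|\le q$ everywhere. Put
$$Y_{a'}=R'(a'+\theta)-\theta,\qquad F(a',u)=\Pr[Y_{a'}\le u].$$

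*Step 2: differentiate $F$.* The event $Y_{a'}\le u$ says that $a'+\theta$ lies in
$$U=\{t:t-R'(t)\ge v\},\qquad v=a'-u.$$
The function $t-R'(t)$ has slope one, tends to $\pm\infty$ at $\pm\infty$, and jumps from $h$ to $-h$ at each midpoint. So, for all but finitely many $v$, the set $U$ is a finite union of intervals with two kinds of endpoint.

* The left endpoints solve $t-R'(t)=v$. Each has the form $f+v$ with $f$ in the finer format.
* The finite right endpoints are the midpoints of the gaps with $h>|v|$. Each such gap also contains a left endpoint in its interior.

Let $p$ and $r$ be the sums of $\phi(\,\cdot-a')$ over the left and right endpoints respectively. By (5), $r\le\frac53p$. In the variable $\theta$ the endpoints are $f-u$ and $c-a'$, so
$$\partial_uF=p,\qquad\partial_{a'}F=-r.$$
Moreover, $F$ is continuous everywhere and takes values in $(0,1)$.

*Step 3: two consequences.* First, $F(a'+e,u+\frac53e)$ is nondecreasing in $e$. Indeed, its derivative is $\frac53p-r\ge0$ except at finitely many points. Since $Y_{a'}$ is nondecreasing in $a'$, the quantile functions of $Y_{a\pm\eta}$ lie within $\frac53\eta$ of that of $Y_a$.

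Second, (F3) gives $\Phi'(\Phi^{-1}(F))\le\sigma(p+r)\le\frac83\sigma p$. So $u\mapsto\Phi^{-1}(F(a,u))$ has derivative at least $3/(8\sigma)$, except at finitely many points. Its inverse is $\frac83\sigma$-Lipschitz, and it maps a standard Gaussian to the law of $Y_a$.

*Step 4: combine the neurons.* Let $Y$ be the vector of the variables $Y_{a_k}$, each defined with its own refinement. By Step 3 and (F2),
$$\mathbb Ee^{V(Y)}\le\exp\big(\mathbb EV(Y)+\tfrac12\lambda^2(\tfrac83\sigma)^2\big).$$
A coordinate of $Y$ differs from the same coordinate of $R(a+\theta)-\theta$ only if $|\theta_k|>\kappa\sigma$, and then by at most $q$. Hence
$$\mathbb EV(Y)-PV(a)\le\lambda q\sqrt{n\delta/(2N)}\le\tfrac12\lambda^2\sigma^2+\frac n{2N}.$$
Finally, define $y^\circ_k=y_k$ if $|\theta_k|\le\kappa\sigma$, and $y_k^\circ=Y_{a_k}$ otherwise. Then $y^\circ=y$ on $G_\ell$. By (3) and Step 1, $Y_{a_k-\eta}\le y_k^\circ\le Y_{a_k+\eta}$ always holds. The coupling step gives
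$$\mathbb E[\mathbf 1_{G_\ell}e^{V(y)}]\le\mathbb Ee^{V(y^\circ)}\le e^{2\lambda\eta\sqrt n}\,\mathbb Ee^{V(Y)}.$$
Since $(\frac83)^2+1\le9$, these three inequalities prove part 2. ∎

### 4.3 Composing the Layers

Define the *deviation* $D(x)=V_{L-1}(y_{L-1}(x))-\bar m(x)$. For an exact kernel it equals $\hat m(x)-\bar m(x)$.

**Lemma 4.2 (Simultaneous deviation).** *The mean margin $\bar m$ is $\Lambda_0$-Lipschitz. Let $\nu:\mathcal X\to[0,1]$ be fixed before the draw, with $\sum_x\nu(x)\le1$. With probability at least $1-\delta$, for all pairs of classes and all $x$ with $\nu(x)>0$,*
$$|D(x)|\le E_{\rm acc}+S\sqrt{2\ln\frac{4C^2}{\delta\,\nu(x)}}.$$

*Proof.* By Lemma 4.1(1) and backward induction, $V_\ell$ is $\Lambda_\ell$-Lipschitz. This includes $\bar m=V_0$.

Since $P_\ell V_\ell(a_\ell)=V_{\ell-1}(y_{\ell-1})$, the deviation telescopes:
$$D(x)=\sum_{\ell=1}^{L-1}\big(V_\ell(y_\ell)-P_\ell V_\ell(a_\ell)\big).$$
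If $S=0$ then $D=0$, so assume $S>0$. For $\mu>0$, apply Lemma 4.1(2) to $\mu V_\ell$, from the last hidden layer to the first. This gives
$$\mathbb E[\mathbf 1_Ge^{\mu D(x)}]\le\exp\big(\tfrac12\mu^2S^2+\mu E_{\rm acc}+\tfrac12\big).$$
Markov's inequality with $\mu=\sqrt{2t}/S$ yields
$$\Pr\big[G\text{ holds and }D(x)>E_{\rm acc}+S\sqrt{2t}\,\big]\le2e^{-t}.$$
Take $t=\ln(4C^2/(\delta\nu(x)))$, and sum over $x$ and over ordered pairs of classes. The total is at most $\delta/2$. Reversing a pair negates $D$, so both tails are covered. The failure of $G$ contributes at most another $\delta/2$. ∎

### 4.4 Why Simpler Approaches Fail

Both examples below use exact kernels and formats of consecutive integers.

**Comparison with the real network.** Take two hidden layers of width $n$. The first has constant preactivation $1$, and the second has identity weights and bias $-1$. The margin is $n^{-1/2}$ times the sum of the second layer. Then $m=0$, while (4) gives $\bar m=\sqrt n\,\mathbb E\max(\xi_1,0)=\sqrt n/8$. So no bound on $|\hat m-m|$, even a probabilistic one, is independent of width.

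**Stochastic rounding.** Omitting the term $W_\ell\theta_{\ell-1}$ from (2) in Uniform mode gives stochastic rounding with frozen random bits. Its mean need not have a width-independent Lipschitz constant.

Let $n\ge4$ be a power of two and $d=1$, with zero biases and format $\{0,\dots,n\}$. Take $W_1=\mathbf 1/\sqrt n$ and $W_2=\mathsf H/\sqrt n$, where $\mathsf H$ is the Sylvester–Hadamard matrix, and use the same margin as above. Then $K_0=1$ and $\hat m(0)=0$.

At $x=1$ the coordinates of $\hat z_1$ are independent Bernoulli variables with mean $n^{-1/2}$. Each coordinate $X$ of $\mathsf H\hat z_1$ other than the first is symmetric, has variance $v\ge\sqrt n/2\geq 1$, and satisfies $\mathbb EX^4\le3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E\max(X,0)\ge\sqrt v/4$. The first coordinate has mean $\sqrt n$. Since $\mathbb E\hat m(1)$ is the average of these $n$ expectations, it is at least $n^{1/4}/6$.

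## 5 Robustness Certification under Dithered Execution

To compare two inputs, we pass from $\hat m$ to $\bar m$ at each and use the Lipschitz constant of $\bar m$ between them. Collect the terms that do not depend on the inputs as
$$E_0=2S\sqrt{2\ln(16C^2/\delta)}+2E_{\rm acc}+4\eta_L.$$
For an exact kernel only the first term remains.

**Theorem 5.1 (Dithered robustness certificate).** *Fix any weights, biases and kernel, and dither in either mode. Each of the following holds with probability at least $1-\delta$, simultaneously for all pairs of classes.*

**(a)** *For all $x,x'\in\mathcal X$,*
$$|\hat m(x)-\hat m(x')|\le\Lambda_0\|x-x'\|+2S\sqrt{2\ln|\mathcal X|}+E_0.$$

**(b)** *Let $x\in\mathcal X$ and $\varepsilon$ be fixed before the draw, and let $H=\ln|B(x,\varepsilon)|$. For all $x'\in B(x,\varepsilon)$,*
$$|\hat m(x)-\hat m(x')|\le\Lambda_0\|x-x'\|+S\sqrt{2H}+E_0.$$

**(c)** *Let $\mathcal X\subset\Delta\mathbb Z^d$, and let $x\in\mathcal X$ be fixed before the draw. For all $x'\in\mathcal X$,*
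$$|\hat m(x)-\hat m(x')|\le\Big(\Lambda_0+\frac S\Delta\sqrt{2\ln(2d)}\Big)\|x-x'\|+E_0.$$

*On each of these events, $x$ is robust if every margin of its predicted class exceeds the right-hand side with $\varepsilon$ in place of $\|x-x'\|$. The conclusions hold whatever output bias is stored.*

*Proof.* The output bias and $\theta_{L-1}$ cancel in a difference of margins. So $\hat m(x)-\hat m(x')$ lies within $4\eta_L$ of $V_{L-1}(y_{L-1}(x))-V_{L-1}(y_{L-1}(x'))$, and
$$|\hat m(x)-\hat m(x')|\le\Lambda_0\|x-x'\|+|D(x)|+|D(x')|+4\eta_L.$$
Apply Lemma 4.2 and $\sqrt{u+v}\le\sqrt u+\sqrt v$ with the following weights.

For (a), let $\nu$ be uniform on $\mathcal X$.

For (b), give $x$ weight $1/2$ and every other point of the ball weight $e^{-H}/2$.

For (c), let $\nu(x+\Delta v)=\frac14(2d)^{-\|v\|^2}$. These weights sum to at most one, because
$$\Big(\sum_{k\in\mathbb Z}(2d)^{-k^2}\Big)^d\le\Big(1+\frac5{4d}\Big)^d<4.$$

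If the check passes, every margin of the predicted class stays positive on the ball. ∎

Distinct grid points are at least $\Delta$ apart, so $E_0$ in (c) can be absorbed into the constant. Consider Uniform mode with an exact kernel, $\|W_\ell\|\le1$ and $q_\ell=q$. The rounded margin is then Lipschitz at $x$ with constant
$$K_0+O\Big(\frac q\Delta\sqrt{L\ln(dC/\delta)}\Big).$$

The adversary may design the weights before the draw and choose $x'$ after it. Form (a) also lets the adversary choose $x$ afterwards, so one event covers every certificate ever issued for the model. Forms (b) and (c) suit inputs that are independent of the draw, such as a test set.

**Independent bias noise.** In Gaussian mode the cancellation in (2) need not be performed at all.

**Corollary 5.2 (Smoothed networks).** *Let $\sigma_\ell$ and $\eta_\ell$ satisfy the conditions of Gaussian mode, and put $\sigma_0=0$. Instead of using (2), add independent $\mathcal N(0,\tau_\ell^2)$ noise to every bias of every hidden layer $\ell$, where*
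$$\tau_\ell^2\ge2\sigma_\ell^2+2\|W_\ell\|^2\sigma_{\ell-1}^2.$$
*Then the conclusions of Theorem 5.1 hold.*

*Proof.* For vectors $v_1,\dots,v_{L-1}$, and with $v_L=0$,
$$\operatorname{Var}\sum_{\ell<L}v_\ell\cdot(\theta_\ell-W_\ell\theta_{\ell-1})=\sum_{\ell<L}\sigma_\ell^2\|v_\ell-W_{\ell+1}^\top v_{\ell+1}\|^2\le\sum_{\ell<L}\tau_\ell^2\|v_\ell\|^2.$$
So the added noise has the law of $(\theta_\ell-W_\ell\theta_{\ell-1}+g_\ell)_\ell$, for a Gaussian vector $g$ independent of $\theta$. Condition on $g$, and apply Theorem 5.1 with biases $b+g$. Its bounds do not depend on the biases. ∎

Thus, for any weights and any format, biases that violate these bounds are rare in a Gaussian neighbourhood of every bias vector.

**The size of the charge.** As an illustration, take CIFAR-10 inputs, with $d=3072$, $\Delta=1/255$, $\varepsilon=0.141$ and $C=10$. For any $0<w<1$, weighting each lattice point $v$ by $w^{\|v\|^2}$ shows that
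$$H\le(\varepsilon/\Delta)^2\ln(1/w)+d\ln\sum_{k\in\mathbb Z}w^{k^2}.$$
The choice $w=0.3$ gives $H\le3032$. Suppose there are twelve hidden layers of $2^{17}$ activations, with $K_\ell=1$, 8-bit activations of step $2^{-10}$, and an exact kernel. With $\delta=2^{-64}$, the checks require the following margin in addition to $K_0\varepsilon=0.141$.

| Check | Additional margin |
|---|---|
| Worst case, $E_{\rm wc}$ | 4.24 |
| Worst case with measured centre, (1) | 2.12 |
| Theorem 5.1(a), Uniform mode | 0.42 |
| Theorem 5.1(b), Uniform mode | 0.11 |

If the width is quadrupled and the activation range halved, the first two rows are unchanged and the last two halve. The constants of Gaussian mode are much larger, so it gains only at greater widths.

## 6 Certification at One Bit

Because the charge vanishes with width, the barrier of Proposition 2.2 disappears.

**Theorem 6.1 (Widening retains certificates).** *Fix a real-arithmetic ReLU network, a finite set $\mathcal X$, and $\tau,\delta>0$. There is a wider network, with the same constants $K_\ell$ and two-point formats, that has the following property in Uniform mode with an exact kernel. With probability at least $1-\delta$, check (a) certifies, with its original class, every input whose original margins all exceed $K_0\varepsilon+\tau$.*

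*Proof.* Let $A>0$ bound all activations on $\mathcal X$, so that capping at $A$ changes nothing. Let $\Gamma$ be the isometry that replaces each coordinate by $k$ copies scaled by $k^{-1/2}$. Use the weights $\Gamma W_1$, then $\Gamma W_\ell\Gamma^\top$, and finally $W_L\Gamma^\top$. Use hidden biases $\Gamma b_\ell$ and the format $\{0,q\}$, where $q=A/\sqrt k$. The constants $K_\ell$ are unchanged.

Clipping $\Gamma a$ to $[0,q]$ is the same as clipping $a$ to $[0,A]$ and then applying $\Gamma$. By (4), the vectors $\Gamma^\top y_\ell$ therefore follow the original recursion with added noise $\Gamma^\top\xi$. This noise satisfies $\mathbb E\|\Gamma^\top\xi\|^2=n_\ell q^2/12$, where $n_\ell$ is the original width. Hence
$$|\bar m(x)-m(x)|\le q\sum_{\ell=1}^{L-1}K_\ell\sqrt{n_\ell/12}\qquad(x\in\mathcal X).$$
As $k\to\infty$, both this bound and $S$ tend to zero. So do the charge in (a) and the bound of Lemma 4.2 with uniform $\nu$. Choose $k$ so that these three error terms total less than $\tau$. ∎

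Goujon [8, Theorem 1] proves that every 1-Lipschitz map from a compact subset of $\mathbb R^d$ to $\mathbb R^C$ is a uniform limit of ReLU networks whose weight matrices have spectral norm at most one.

**Corollary 6.2 (Completeness at one bit).** *Suppose some points of $\mathcal X$ are labelled, and differently labelled points are more than $2\varepsilon$ apart. Then there is a network with one-bit activations and an exact kernel for which, with probability at least $1-\delta$, check (a) certifies every labelled point with its label.*

*Proof.* Choose $\varepsilon'>\varepsilon$ such that differently labelled points are at least $2\varepsilon'$ apart. The map that sends a point of class $i$ to $\sqrt2\,\varepsilon'e_i$ is 1-Lipschitz. Goujon's theorem gives a network with $K_0\le\sqrt2$ whose margins at the labelled points are arbitrarily close to $\sqrt2\,\varepsilon'$. Apply Theorem 6.1 with $\tau=\varepsilon'-\varepsilon$. ∎

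## 7 Optimality

In this section kernels are exact, formats consist of consecutive integers, and ties round upward.

### 7.1 No Choice of Biases Does Better

The following bound applies even to biases chosen with full knowledge of the weights and unlimited computation.

**Theorem 7.1 (Depth and entropy).** *Let $T,w\ge1$ and $d=wT$. Let $\Delta$ be a positive multiple of $5$, and let $\mathcal X=\Delta\{0,\dots,4\}^d$. There are weights for $2T$ hidden layers, with $K_0\le1$ and all $K_\ell\le\sqrt5$, that have the following property. For every choice of stored biases that keeps all preactivations within the formats' ranges on $\mathcal X$,*
$$\hat m(x)-\min_{x'\in\mathcal X}\hat m(x')\ge\tfrac15\sqrt{Td}$$
*for all but a fraction $e^{-d/72}$ of the inputs $x$.*

Take $\Delta=5$, so that $K_0\|x-x'\|\le20\sqrt d$. For large $T$, any valid charge is then $\Omega(\sqrt{Td})$. Uniform mode has $S\le\sqrt{6T}/\pi$ and $\ln|\mathcal X|=d\ln5$. So forms (a) and (b) are optimal up to a constant, and form (c) up to the factor $\sqrt{\ln (2d)}$.

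*Proof.* Write the input as $\Delta(c_{t,i})$, for $t\le T$ and $i\le w$. The network carries the unread input coordinates together with $w$ registers $v_i$, which start at zero. Stage $t$ has two layers. The first applies the linear maps
$$(v_i,\Delta c_{t,i})\mapsto\Big(\frac{2v_i+c_{t,i}}5,\ \frac{v_i-2c_{t,i}}5\Big),$$
and sends each other unread coordinate $u$ to $(2u/5,u/5)$. The second sends each resulting pair $(k,k')$ to $2k+k'$. The two layers have norms at most $1/\sqrt5$ and $\sqrt5$. The margin is $w^{-1/2}\sum_iv_i$.

Below, "constant" means independent of the input. Since $5$ divides $\Delta$, the unread coordinates pass through each stage exactly, up to added constants. The two rounded values that come from a register $v$ and its control $c=c_{t,i}$ are therefore
$$\Big\lfloor\frac{2v+c+B}5\Big\rfloor\quad\text{and}\quad\Big\lfloor\frac{v-2c+B'}5\Big\rfloor$$
for constant integers $B$ and $B'$. Let $r,r'\in\{0,\dots,4\}$ be the remainders of the two numerators modulo $5$. The second layer rounds an integer plus a bias, which only adds a constant. So the new register equals $v-(2r+r')/5$ plus a constant, and
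$$\hat m(x)=\text{constant}-\frac{Z(x)}{5\sqrt w},\qquad Z=\sum_{t,i}(2r_{t,i}+r'_{t,i}).$$

Choosing the controls in order so that every $r_{t,i}=4$ gives an input with $Z\ge8d$. For a uniformly random input, each of $r_{t,i}$ and $r'_{t,i}$ is uniform given the earlier controls. So each term of $Z$ lies in $[0,12]$ and has conditional mean $6$. By the Azuma–Hoeffding inequality, $Z\le7d$ except with probability $e^{-d/72}$. The margins then differ by at least $d/(5\sqrt w)=\sqrt{Td}/5$. ∎

### 7.2 The Failure Probability Cannot Be Removed

One might hope to inspect the drawn biases and confirm that they are good. This is infeasible under the following form of the learning-with-errors assumption.

**Binary LWE.** For $n=d^k$, with $k\ge2$ a fixed integer, there are a modulus $16\le Q\le\operatorname{poly}(d)$ and a distribution of integer noise vectors $e$ with two properties.

* Except with negligible probability, $\|e\|_\infty\le Q/16$.
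* For uniform $M\in\{0,\dots,Q-1\}^{n\times d}$ and $v^*\in\{0,1\}^d$, no polynomial-time algorithm distinguishes $(M,\,Mv^*+e\bmod Q)$ from uniform with non-negligible advantage.

This follows from standard worst-case lattice assumptions [13, 14].

**Theorem 7.2 (Randomness must be trusted).** *Assume binary LWE. There is an efficiently sampleable family of dithered networks, with one hidden layer and $E_{\rm wc}=2n$, for which:*

1. *$m(0)=K_0\varepsilon+E_{\rm wc}/32-1$.*
2. *Check (a), with $\delta=2^{-d}$, charges $O(\sqrt{nd\ln d})$. For large $d$ it certifies the input $0$ with probability at least $1-\delta$.*
3. *Every polynomial-time verifier that never issues a false certificate certifies $0$ with only negligible probability.*

*Proof.* Let $r=nd^2$ and $\varepsilon=r+d/(2r)$. Let $\mathcal X$ consist of the integer points $(x_0,v)\in\mathbb Z\times\mathbb Z^d$ of norm at most $\varepsilon$. For uniform $M$, use $2n$ hidden neurons with preactivations
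$$J+dx_0\pm(Mv)_i/Q\qquad(i\le n).$$
The format is $\{0,\dots,2J\}$, where the integer $J\le\operatorname{poly}(d)$ is large enough to prevent clipping. There are two classes. The margin is the sum of the activations plus a bias, chosen so that
$$m(x_0,v)=2nd(x_0+r)+n/16.$$

The first column of $W_1$ has norm $d\sqrt{2n}$. It is orthogonal to the remaining block, whose Frobenius norm is at most $\sqrt{2nd}$. Hence $K_0=2nd$ and $K_0\varepsilon=2ndr+1$, which proves claim 1.

By (4), $\bar m=m$ on $\mathcal X$. Also $S=\sqrt{2n}/\pi$ and $\ln|\mathcal X|=O(d\ln d)$. Since $\sqrt{nd\ln d}=o(n)$, Lemma 4.2 gives claim 2.

For claim 3, take an LWE challenge $(M,c)$. For the $n$ neurons with a plus sign, choose $\theta_i\in[-\frac12,\frac12)$ with
$$\theta_i\equiv\tfrac14+(u_i-c_i)/Q\pmod1,$$
where the $u_i$ are independent and uniform on $[0,1)$. Dither the other neurons as usual. Truncating the dithers downward to multiples of $2^{-d}/Q$ changes no rounding and moves the margin negligibly, so the construction takes polynomial time.

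If $c$ is uniform, the result is our family. Suppose instead that $c=Mv^*+e$. The point $x'=(-r,v^*)$ lies in the ball, since $r^2+d\le\varepsilon^2$. At $x'$, each plus neuron rounds a number with fractional part $\frac14+(u_i-e_i)/Q\in[\frac18,\frac38]$, and so errs by at most $-\frac18$. The other $n$ errors are independent and uniform. By Hoeffding's inequality they total at most $n/32$, except with negligible probability. Thus
$$\hat m(x')\le\frac n{16}-\frac n8+\frac n{32}<0,\qquad \hat m(0)\ge m(0)-n>0.$$
So the input $0$ is not robust, and the verifier cannot certify it. A verifier that violated claim 3 would therefore distinguish the two kinds of challenge. ∎

## 8 Related Work

**Rounding in verification.** Rounding is known to defeat real-arithmetic verifiers [15, 16]. Abstract interpretation can charge for it operation by operation [17], and quantised networks can be verified bit-precisely at small scale [18]. Lin, Gan and Han [19] control Lipschitz constants to improve the empirical robustness of quantised networks. The closest work is Murray's [1]. From it we take the problem and the shape of the final argument, which crosses to a Lipschitz function at one input and back at the other. His guarantee is deterministic, is mechanised, and leaves the model unchanged. Ours gives up these properties to reach low precision, and Theorem 7.2 shows that in general the first must be given up.

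**Probabilistic error analysis.** Higham and Mary [20] model rounding errors as random, and stochastic rounding satisfies a version of their model [21]. Both approaches have been applied to inference [22, 23]. They bound the distance from the real network at a given input. Section 4.4 shows that neither this distance nor stochastic rounding can yield a width-independent certificate. Corollary 5.2 is a smoothed analysis in the sense of Spielman and Teng [24].

**Dithering and concentration.** Subtractive dithering, and the independence behind (4), are due to Roberts [6] and Schuchman [7]. Agustsson and Theis [25] use it to match training and deployment in neural compression. Jacques and Cambareri [26] combine it with concentration to obtain uniform distance bounds for one quantised linear map. Layer-by-layer concentration for contractive Markov kernels is a known technique [27], and replicating noisy one-bit units goes back to von Neumann [32]. To our knowledge, the certificate for deep networks, the treatment of arbitrary formats in Lemma 4.1, and the lower bounds are new. Theorem 7.2 borrows from Goldwasser et al. [33] the idea of hiding a lattice secret in a model's randomness.

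**Randomised smoothing.** Smoothing [28] also certifies a mean over noise. It has integer [29], floating-point-sound [30] and deterministic $\ell_1$ [31] versions, the last using randomly shifted quantisation of the input. These methods evaluate the mean through many forward passes. We never evaluate $\bar m$, and the certified object is a single deterministic pass.

## 9 Conclusion

Worst-case accounting for rounding is tight, and it imposes a minimum precision that no network can avoid. One random change of the biases removes that limit. The rounded execution then stays close to a Lipschitz function at every input, and on equally spaced formats the remaining charge is independent of width and optimal in order.

The proofs of Lemma 4.2 and Theorem 5.1 use the hidden affine maps only through their Lipschitz constants. They therefore cover convolutions with one bias per position. They also cover any Lipschitz layer $f$, such as a residual or MaxMin block, that is executed as $R_\ell(f(\hat z_{\ell-1}-\theta_{\ell-1})+\theta_\ell)$.

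Three questions remain. Can errors inside an inexact accumulator be randomised without changing the kernel? Is the extra factor $\sqrt{L+\ln(N/\delta)}$ in Gaussian mode necessary? And how large are the margins of networks trained with the noise in (4)? Their answers would determine how much certified accuracy the method delivers in practice.
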